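# The Representation of Equivalent Information in Individual Objects by a Single Label

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is known when two discrete random variables $X$ and $Y$ carry the same information about a target $Z$. Provided that $Y \perp\!\!\!\perp Z \mid X$, this happens exactly when $Y$ determines the cell of $X$ in the *$Z$-partition*, which groups the values of $X$ by the conditional distribution of $Z$. The criterion needs a distribution and exact independencies, and an error of one bit can destroy it. We extend it to inexact independencies and to individual strings, with information measured by Kolmogorov complexity. For all strings $x,z$ of length at most $n$ and every tolerance $\log n\le\varepsilon\le n$, there is one *label* $w$ with the following properties, each up to $O(\sqrt{\varepsilon n})$ bits. It is determined by $x$, it screens $x$ off from $z$, and it is determined by *every* string that is equivalent to $x$ for $z$ within $\varepsilon$ bits. Conversely, a string that determines $w$ and adds nothing to $x$ about $z$ is equivalent to $x$, to the same precision. No stochastic assumption is made. The order $\sqrt{\varepsilon n}$ is optimal, even for a label fitted to a single equivalent string. The theorem yields an approximate intersection property for strings, a counterpart for finite random variables, and the exact criterion as a limit.

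## 1 INTRODUCTION

Causal structure is usually read from conditional independencies ($\perp\!\!\!\perp$). The direct relations of a target are unambiguous when the independencies obey the intersection condition

$$X \perp\!\!\!\perp Z \mid Y \ \wedge\ Y \perp\!\!\!\perp Z \mid X \ \Rightarrow\ X,Y \perp\!\!\!\perp Z. \tag{1}$$

Lemeire, Dirkx, Maes and Meganck call $X$ and $Y$ *information-equivalent* for $Z$ when this condition fails, and they identified the reason for the failure. Put two values of $X$ in the same cell when they give the same conditional distribution of $Z$, and let $\kappa_Z(X)$ be the index of the cell. Their main theorem [LDMM06, Theorem 2] states that, for discrete variables with $X \not\perp\!\!\!\perp Z$ and $Y \perp\!\!\!\perp Z \mid X$,

$$X \perp\!\!\!\perp Z \mid Y \ \Leftrightarrow\ \kappa_Z(X) \text{ is determined by } Y. \tag{2}$$

They express the right-hand side as the existence of an *equivalent partition* of the domain of $Y$. The index $\kappa_Z(X)$ is defined without reference to $Y$, so one object accounts for all the variables that are equivalent to $X$.

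The theorem does not apply to a single genome, program or execution trace, since these come without a distribution. It is also fragile. Take a memory $X=(X_0,X_1)$ holding two random blocks of $n/2$ bits, and a read $Z=(B,X_B)$ at a random address $B\in\{0,1\}$. All cells of the $Z$-partition are singletons. The variable $Y=Z$ satisfies $X \perp\!\!\!\perp Z\mid Y$ and violates $Y \perp\!\!\!\perp Z\mid X$ by only one bit. Yet it misses $n/2$ bits of $\kappa_Z(X)$.

We remove both restrictions and keep the order of the quantifiers. For arbitrary strings $x,z$ of length at most $n$ and any $\lambda\ge1$, we define a label $w$ such that

$$K(w\mid x)+I(z:x\mid w)\le K(x\mid z)/\lambda+O(1)$$

and, for all strings $y$ simultaneously,

$$K(w\mid y)\le(2\lambda+1)\big[I(z:x\mid y)+I(z:y\mid x)\big]+K(x\mid z)/\lambda+O(\lambda\log n).$$

Here $K$ is Kolmogorov complexity and $I$ is algorithmic mutual information. A converse inequality completes the counterpart of Eq. (2). The trade-off between the error $n/\lambda$ and the factor $\lambda$ is optimal up to constants.

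Section 2 collects the facts needed about complexity, and section 3 defines equivalence for strings. Earlier results are reviewed in section 4. Section 5 constructs the label and proves the main theorem. Its consequences, including Eq. (2), are derived in section 6, and section 7 proves optimality.

## 2 PRELIMINARIES

Strings are binary, logarithms have base 2, and $n\ge2$. We write $K(a\mid c)$ for prefix complexity and put

$$I(a:b\mid c)=K(a\mid c)-K(a\mid b,c).$$

Shannon entropy and mutual information are written $H(\cdot)$ and $I(\cdot\,;\cdot)$. The signs $\lesssim$, $\gtrsim$ and $\approx$ denote relations that hold up to $O(\log n)$. Except in section 6.4, hidden constants depend only on the universal machine.

We use the following standard facts [SUV17]. The condition $c$ may have any length.

- **Subadditivity.** $K(a\mid b,c)\le K(a\mid c)+O(1)$ and $K(a\mid c)\le K(b\mid c)+K(a\mid b,c)+O(1)$.
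- **Symmetry.** If $a$ and $b$ have complexity $O(n)$, then $K(a,b\mid c)\approx K(a\mid c)+K(b\mid a,c)$. Hence $I(a:b\mid c)\approx I(b:a\mid c)$.
- **Counting.** $\sum_a2^{-K(a\mid c)}\le1$. So at most $2^k$ strings have $K(a\mid c)\le k$, and every finite nonempty set $S$ has an element with $K(a\mid c)\ge\log|S|$.
- **Coding.** If a set $S$ of size $2^{O(n)}$ can be enumerated from $c$ and $O(\log n)$ further bits, its elements satisfy $K(a\mid c)\lesssim\log|S|$. If a nonnegative function $\mu$ of total mass at most 1 is lower semicomputable from such data, then $K(a\mid c)\lesssim-\log\mu(a)$.

## 3 CAUSAL MODELS OF INDIVIDUAL OBJECTS

In the causal models of Janzing and Schölkopf [JS10], the nodes are strings. Two strings count as independent given a third when their conditional mutual information is small. Complexity is defined only up to an additive constant, so every independency comes with a tolerance.

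**Definition 1** *Fix a string $x$ and a target $z$. The **defect** of a string $y$ is*

$$\Delta(y)=I(z:x\mid y)+I(z:y\mid x). \tag{3}$$

*We call $y$ **$\varepsilon$-equivalent** to $x$ for $z$ if $\Delta(y)\le\varepsilon$.*

Dependence between $x$ and $z$ is not required. Conditioning sets need no separate treatment either. Any fixed *background* string may be added to the condition of every complexity in section 5, and the proofs and constants remain the same.

## 4 RELATED WORK

In statistical language, $\kappa_Z(X)$ is a minimal sufficient statistic [Bah54]. Eq. (2) is closely related to the double Markov lemma [CK11, Problem 16.25]. That lemma says that, under the premises of Eq. (1), $Z$ is independent of $(X,Y)$ given the common part of $X$ and $Y$ in the sense of [GK73]. There are versions for $\sigma$-algebras [Daw80], polynomial ideals [Fin11], continuous densities [Pet15] and quantum states [HZ26a, HZ26b]. Boege surveys the classical results [Boe25]. All of these start from exact independencies in a probabilistic model. Kenig showed that Eq. (1) has no approximate version, even for positive distributions [Ken23].

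For strings, the closest result is due to Romashchenko [Rom03]. He extracts a common label when *all three* of $I(z:x\mid y)$, $I(z:y\mid x)$ and $I(x:y\mid z)$ are negligible. Information-equivalence supplies only the first two. We drop the third hypothesis and choose the label before $y$. Doubrovinski asked whether the intersection property, in its form with common information, holds approximately for arbitrary strings [Dou26, Question 1]. Corollary 2 gives such a form. Kaced and Romashchenko had already met unavoidable errors of order $\sqrt{n\log n}$ in conditional inequalities for strings [KR13]. The sufficient statistics of [GTV01] are a different notion, since they model one string and involve no target.

The proofs borrow several ideas. The label minimizes a cost modelled on the information bottleneck [TPB99]. Replacing a string by an independent copy is the method of [ZY98], used for strings in [Rom03, MR10]. The auxiliary Property 2 plays the part of the Ahlswede–Körner lemma for random variables (see [MMRV02]). It is needed here without any stochastic assumption, so we prove it in full. That proof uses random nets in the spirit of [HW87], greedy covering, and dyadic blocks as in [BS80].

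## 5 VIOLATION OF THE INTERSECTION CONDITION BY STRINGS

The label is defined first. Two properties then provide competitors against which its minimality can be tested. Throughout, $x$ and $z$ have length at most $n$.

### 5.1 THE LABEL

The *loss* of a string $w$ is the price of describing $z$ from $x$ by way of $w$:

$$L(w)=K(w\mid x)+K(z\mid w)-K(z\mid x). \tag{4}$$

By subadditivity,

$$-O(1)\le I(z:x\mid w)\le L(w)+O(1). \tag{5}$$

If $w$ has length at most $n$, symmetry gives

$$L(w)\approx K(w,x)+K(w,z)-K(w)-K(x,z). \tag{6}$$

So exchanging $x$ and $z$ changes the loss by only $O(\log n)$.

**Definition 2** *The **error** of $w$ is $\eta(w)=K(w\mid x)+L(w)$. For $\lambda\ge1$, the **$z$-label** of $x$ at resolution $\lambda$ is the lexicographically first string of length at most $n$ that minimizes*

$$\Phi(w)=K(w\mid z)+\lambda\,\eta(w). \tag{7}$$

The second term asks the label to be a function of $x$ that suffices for $z$. The first asks it to be coarse.

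### 5.2 A COVERING PROPERTY

**Property 1** *Let $N\ge2$ and $D\ge1$ be integers. Let $U$ have at most $2^N$ points, and let $\mathcal B$ be a family of at most $2^N$ subsets of $U$, each of size at least $D$. Then there is a set $R\subseteq U$ such that:*

1. *$|R\cap B|\le200N^3|B|/D$ for every $B\in\mathcal B$.*
2. *For every $A\subseteq U$ with $|A|\ge D$, some $T\subseteq R$ with $|T|\le17N|A|/D$ meets every $B\in\mathcal B$ for which $|A\cap B|\ge D$.*

The set $R$ is chosen before $A$, and $T$ need not lie inside $A$.

Proof:
For $j\ge1$, take a sequence of $12N2^j$ members of $\mathcal B$, with repetitions allowed. Call the set of points lying in at least $6N$ of its terms a *$j$-test*. There are at most $2^{12N^22^j}$ such sets. A $j$-test is *large* if it has at least $2^jD/(8N)$ points.

We first find an $R$ that satisfies statement 1 and meets every large test. If $D\le100N^3$, take $R=U$. Otherwise, include each point independently with probability $100N^3/D$. The probability of missing some large test is at most

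$$\sum_{j\ge1}2^{12N^22^j}e^{-12N^22^j}<\tfrac12.$$

By the Chernoff bound, statement 1 fails with probability at most $2^Ne^{-100N^3/3}<\frac12$. A suitable $R$ therefore exists.

Now fix $A$. Let $\mathcal C$ be any nonempty family of sets $B\in\mathcal B$ with $|A\cap B|\ge D$, and let $f(t)$ be the fraction of its members containing $t$. We claim that

$$f(r)\ge\frac{D}{16|A|}\quad\text{for some } r\in R. \tag{8}$$

We have $\sum_{t\in A}f(t)\ge D$. Hence the points of $A$ with $f(t)\ge D/(2|A|)$ contribute at least $D/2$ to this sum. Divide these points into classes by the condition $2^{-j}<f(t)\le2^{1-j}$, where $1\le j\le N+2\le2N$. Some class contributes at least $D/(4N)$. It has at least $2^jD/(8N)$ points, and its index satisfies $2^{-j}\ge D/(4|A|)$.

For this $j$, draw $12N2^j$ members of $\mathcal C$ uniformly and independently. The Chernoff bounds give two estimates.

- A point with $f(t)>2^{-j}$ lies in more than $12N$ terms on average. It lies in fewer than $6N$ with probability at most $e^{-N}$.
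- A point with $f(t)<2^{-j-2}$ lies in fewer than $3N$ terms on average. It lies in at least $6N$ with probability at most $e^{-N}$.

Since $2^Ne^{-N}<1$, some $j$-test contains all points of the first kind and none of the second. This test is large, so it contains a point $r\in R$. Then $f(r)\ge2^{-j-2}$, which proves Eq. (8).

Finally, build $T$ by applying Eq. (8) repeatedly to the sets that still have to be met. After $\lceil16N|A|/D\rceil\le17N|A|/D$ steps, at most $2^Ne^{-N}<1$ of them remain. ∎

### 5.3 REMOVAL OF IRRELEVANT INFORMATION

A string $v$ may contain much that concerns neither $x$ nor $z$. The next property replaces $v$ by a string whose cost depends only on its mutual informations with them.

**Property 2** *For every string $v$ of length at most $n$, there is a string $r$ of length at most $n$ with*

$$K(r\mid x)\lesssim I(v:z\mid x),\qquad K(r\mid z)\lesssim I(v:x\mid z),\qquad L(r)\lesssim I(z:x\mid v). \tag{9}$$

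Proof:
Let $U$ be the set of strings of length at most $n$. Put $\alpha=K(v\mid x)$, $\alpha'=K(x\mid v)$, $\beta=K(v\mid z)$ and $\beta'=K(z\mid v)$. For $s\in U$ define

$$F(s)=\{t\in U: K(t\mid s)\le\alpha,\ K(s\mid t)\le\alpha'\},$$
$$G(s)=\{t\in U: K(t\mid s)\le\beta,\ K(s\mid t)\le\beta'\}.$$

Then $|F(s)|\le2^\alpha$ and $|G(s)|\le2^\beta$. Fix an algorithm that enumerates all these sets in parallel, each without repetitions. It needs only $n$ and the four numbers above. Every description below includes these $O(\log n)$ bits.

*Pieces.* A dyadic interval is a set of nonnegative integers of the form $[i2^j,(i+1)2^j)$. Number the elements of each enumerated set from 0, in order of appearance. A *piece* is a subset whose numbers fill a dyadic interval.

Whenever a piece is completed, append a *record* to one global list, also numbered from 0. The record holds the letter $F$ or $G$, the string $s$, the interval and the elements of the piece. There are at most $2^N$ records, where $N=2n+4$.

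The set $F(x)\cap G(z)$ contains $v$ and is enumerable from $x$ and $z$. By coding, $\log|F(x)\cap G(z)|\gtrsim K(v\mid x,z)$. Each of $F(x)$ and $G(z)$ is a union of at most $n+1$ pieces, by the binary expansion of its size. Hence there are pieces $A$ of $F(x)$ and $B$ of $G(z)$, and an integer $d\ge0$, with

$$|A\cap B|\ge D=2^d,\qquad d\gtrsim K(v\mid x,z). \tag{10}$$

The set $F(x)$ has at most $2^\alpha/|A|$ pieces of size $|A|$. Given $x$, the record of $A$ and its position in the list can therefore be found from $\alpha-\log|A|+O(\log n)$ bits. Given $z$, those of $B$ can be found from $\beta-\log|B|+O(\log n)$ bits.

*A family known to both sides.* The two records have different positions. Let $J$ be the smallest dyadic interval containing both. The earlier record lies in the left half of $J$ and the later one in the right half. So every position in the left half is eventually filled.

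Let $\mathcal B$ consist of the pieces of size at least $D$ recorded in the left half. Given $\log|J|$ and $d$, the complete family $\mathcal B$ can be computed from either of the two positions, by waiting until the left half is full. The same then holds for the first set $R$ that satisfies Property 1, which is found by exhaustive search.

*Choice of $r$.* Suppose that $B$ has the earlier record, so that $B\in\mathcal B$. Let $T$ be the first subset of $R$ that satisfies statement 2 of Property 1 for $A$. By Eq. (10), we can choose $r\in T\cap B$. Describe $r$ from $x$ by its rank in $T$, and from $z$ by its rank in $R\cap B$:

$$K(r\mid x)\lesssim\alpha-\log|A|+\log|T|\lesssim\alpha-d\lesssim I(v:z\mid x),$$
$$K(r\mid z)\lesssim\beta-\log|B|+\log|R\cap B|\lesssim\beta-d\lesssim I(v:x\mid z).$$

Since $r\in G(z)$, we also have $K(z\mid r)\le K(z\mid v)$. Therefore

$$L(r)\lesssim I(z:v\mid x)+K(z\mid v)-K(z\mid x)\approx I(z:x\mid v).$$

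If $A$ has the earlier record, exchange the roles of $x$ and $z$. The first two bounds of Eq. (9) trade places, and the third is unchanged by Eq. (6) and symmetry. ∎

### 5.4 EQUIVALENT PARTITION

In the next theorem, Eqs. (11) and (12) say that the label is nearly a function of $x$ and nearly sufficient for $z$. Eqs. (13) and (14) correspond to the directions $\Leftarrow$ and $\Rightarrow$ of Eq. (2).

**Theorem 1** *Let $x$ and $z$ have length at most $n$, and let $\lambda\ge1$. Let $w$ be the $z$-label of $x$ at resolution $\lambda$, with error $\eta=\eta(w)$. Then*

$$K(w\mid x)+I(z:x\mid w)-O(1)\ \le\ \eta\ \le\ K(x\mid z)/\lambda+O(1). \tag{11}$$

*Moreover, every string $y$, of any length, satisfies*

$$I(z:x,y\mid w)\le I(z:y\mid x)+\eta+O(1), \tag{12}$$

$$I(z:x\mid y)\le K(w\mid y)+I(z:y\mid x)+\eta+O(1), \tag{13}$$

$$K(w\mid y)\le(2\lambda+1)\Delta(y)+\eta+O(\lambda\log n). \tag{14}$$

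Proof of Eqs. (11) and (12):
The left side of Eq. (11) follows from Eq. (5). The right side follows from

$$\lambda\eta\le\Phi(w)\le\Phi(x)=K(x\mid z)+O(\lambda).$$

By subadditivity,

$$K(z\mid x,y,w)\ge K(z\mid x,y)-K(w\mid x)-O(1). \tag{15}$$

Subtracting from $K(z\mid w)$ gives $I(z:x,y\mid w)\le L(w)+I(z:y\mid x)+O(1)$. Eq. (12) follows because $L(w)\le\eta$.

Proof $\Leftarrow$
By subadditivity and Eq. (4),

$$K(z\mid y)\le K(w\mid y)+K(z\mid w)+O(1)\le K(w\mid y)+K(z\mid x)+\eta+O(1).$$

Subtracting $K(z\mid x,y)$ gives Eq. (13).

Proof $\Rightarrow$
We use $y$ to build a competitor for $w$. Let $S$ be the set of strings $v$ of length at most $n$ with

$$K(v\mid y)\le K(w\mid y),\qquad K(v\mid z)\le K(w\mid z),\qquad K(z\mid v)\le K(z\mid w).$$

This set contains $w$. It is enumerable from $y$, $z$ and $O(\log n)$ bits, so $\log|S|\gtrsim K(w\mid y,z)$. By counting, there is a $v\in S$ with

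$$K(v\mid x,y,z)\gtrsim K(w\mid y,z). \tag{16}$$

We estimate the three right-hand sides of Eq. (9) for this $v$. In every complexity below, $y$ occurs only in the condition, so its length plays no part.

First, by Eq. (16),

$$I(v:x\mid z)\lesssim K(v\mid z)-K(v\mid x,y,z)\lesssim K(w\mid z)-K(w\mid y,z). \tag{17}$$

Next, symmetry and Eq. (15) give

$$I(w:z\mid y)\lesssim K(z\mid y)-K(z\mid x,y,w)\lesssim I(z:x\mid y)+K(w\mid x). \tag{18}$$

Symmetry and Eq. (16) give

$$I(z:v\mid x,y)\approx K(v\mid x,y)-K(v\mid x,y,z)\lesssim K(w\mid y)-K(w\mid y,z)\approx I(w:z\mid y).$$

Combining these two estimates,

$$I(v:z\mid x)\approx I(z:v\mid x)\lesssim I(z:y\mid x)+I(z:v\mid x,y)\lesssim K(w\mid x)+\Delta(y). \tag{19}$$

Finally, Eq. (19) and $K(z\mid v)\le K(z\mid w)$ yield

$$I(z:x\mid v)\approx K(z\mid v)-K(z\mid x)+I(z:v\mid x)\lesssim L(w)+\Delta(y). \tag{20}$$

Apply Property 2 to $v$. By Eqs. (17), (19) and (20), the resulting string $r$ satisfies

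$$K(r\mid z)\lesssim K(w\mid z)-K(w\mid y,z),\qquad \eta(r)\lesssim\eta+2\Delta(y).$$

It has length at most $n$, so $\Phi(w)\le\Phi(r)$. This forces

$$K(w\mid y,z)\le2\lambda\Delta(y)+O(\lambda\log n). \tag{21}$$

Add Eqs. (18) and (21). The left sides sum to $K(w\mid y)$, up to a constant. Since $I(z:x\mid y)\le\Delta(y)+O(1)$ and $K(w\mid x)\le\eta+O(1)$, we obtain Eq. (14). ∎

## 6 PROPERTIES OF EQUIVALENT INFORMATION

### 6.1 ANY NUMBER OF EQUIVALENT STRINGS

**Corollary 1** *Let $x,z$ have length at most $n$, let $\varepsilon\ge\log n$, and put $\delta=\max\{\varepsilon,\sqrt{\varepsilon K(x\mid z)}\}$. There is a string $w$ with $K(w\mid x)+I(z:x\mid w)\le O(\delta)$ such that, for every $y$:*

- *If $\Delta(y)\le\varepsilon$, then $K(w\mid y)$ and $I(z:x,y\mid w)$ are $O(\delta)$.*
- *If $K(w\mid y)$ and $I(z:y\mid x)$ are $O(\delta)$, then $\Delta(y)$ is $O(\delta)$.*

Proof:
Take $\lambda=\delta/\varepsilon$ in Theorem 1. Then $K(x\mid z)/\lambda\le\delta$ and $\lambda\log n\le\lambda\varepsilon=\delta$. ∎

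For $\varepsilon\le n$ we have $\delta=O(\sqrt{\varepsilon n})$. The bound does not depend on the number of equivalent strings, and nothing is assumed about their joint behaviour. One added node $w$ is thus nearly determined by each of them and nearly separates each of them from the target.

### 6.2 THE INTERSECTION CONDITION

For a single $y$, the error can be reduced when $x$ and $y$ share little beyond $z$.

**Corollary 2** *Let $x,y,z$ have length at most $n$, and let $\varepsilon\ge\max\{\Delta(y),\log n\}$. Put $M=\max\{\varepsilon,I(x:y\mid z)\}$. There is a string $w$ for which*

$$K(w\mid x),\quad K(w\mid y)\quad\text{and}\quad I(z:x,y\mid w)\quad\text{are all } O(\sqrt{\varepsilon M}).$$

*In particular, $I(z:x,y)\le K(w)+O(\sqrt{\varepsilon M})$.*

Proof:
Let $w$ be the label at resolution $\lambda=\sqrt{M/\varepsilon}$. Property 2, applied to $v=y$, gives a string $r$ with $\Phi(r)\le M+O(\lambda\varepsilon)=O(M)$. Hence $\Phi(w)\le O(M)$ and $\eta\le O(M/\lambda)=O(\sqrt{\varepsilon M})$. Now use Eqs. (11), (12) and (14). The last claim follows from subadditivity. ∎

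So strings can violate the intersection condition substantially only if $x$ and $y$ both nearly determine a string of high complexity.

If also $I(x:y\mid z)\le\varepsilon$, then $\lambda=1$ and all three errors are $O(\varepsilon)$. In that case $K(w\mid z)\le\Phi(w)+O(1)=O(\varepsilon)$ as well, and

$$I(x:y\mid w)\lesssim I(x:z\mid w)+I(x:y\mid z)+K(w\mid z)=O(\varepsilon).$$

This special case is Romashchenko's theorem.

### 6.3 RANDOM VARIABLES

**Corollary 3** *Let $X$ and $Z$ take at most $2^n$ values each, and let $\lambda\ge1$. There is a function $W$ of $(X,Z)$ with*

$$H(W\mid X)+I(Z;X\mid W)\le H(X\mid Z)/\lambda+O(1) \tag{22}$$

*such that every finite random variable $Y$, jointly distributed with $(X,Z)$, satisfies*

$$I(Z;X\mid Y)\le H(W\mid Y)+I(Z;Y\mid X)+I(Z;X\mid W), \tag{23}$$

$$H(W\mid Y)\le(2\lambda+1)\big[I(Z;X\mid Y)+I(Z;Y\mid X)\big]+H(X\mid Z)/\lambda+O(\lambda\log n). \tag{24}$$

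Proof:
Write the values of $X$ and $Z$ as $n$-bit strings. As background, take the tables of Shannon–Fano codes for $Z$ given each value of $X$, and for $X$ given each value of $Z$. Then

$$\mathbb E\,K(Z\mid X)\le H(Z\mid X)+O(1),\qquad \mathbb E\,K(X\mid Z)\le H(X\mid Z)+O(1).$$

In the other direction, $H(A\mid B)\le\mathbb E\,K(A\mid B)$ holds for all finite string-valued variables, by counting and Gibbs' inequality.

Let $W$ be the label of the observed pair. As $W$ is a function of $(X,Z)$,

$$H(W\mid X)+I(Z;X\mid W)=2H(W\mid X)+H(Z\mid W)-H(Z\mid X)\le\mathbb E\,\eta+O(1).$$

Eq. (22) now follows from Eq. (11). Eq. (23) follows from $H(Z\mid Y)\le H(W\mid Y)+H(Z\mid W)$ and $H(Z\mid W)\le H(Z\mid X)+I(Z;X\mid W)$.

Represent each value of $Y$ by a string that holds its name and the table of a Shannon–Fano code for $Z$ given that value. This is allowed because Theorem 1 does not bound the length of $y$. Then $\mathbb E\,K(Z\mid Y)\le H(Z\mid Y)+O(1)$, and so

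$$\mathbb E\,\Delta(Y)\le I(Z;X\mid Y)+I(Z;Y\mid X)+O(1).$$

Taking expectations in Eq. (14) gives Eq. (24). ∎

### 6.4 THE EXACT CASE

On long samples the label reduces to the $Z$-partition. Fix a finite distribution of $(X,Z)$ and put $C=\kappa_Z(X)$. Apply Corollary 3 to $m$ independent copies $(X^m,Z^m)$, with $n=O(m)$ and $\lambda=\sqrt m$.

**Property 3** *As $m\to\infty$, both $H(W\mid C^m)$ and $H(C^m\mid W)$ are $o(m)$.*

Proof:
The first claim is Eq. (24) for $Y=C^m$, for which the bracket vanishes.

For the second, put $V_i=(W,Z_1,\dots,Z_{i-1})$. The chain rule gives

$$\sum_iI(Z_i;X_i\mid V_i)\le I(Z^m;X^m\mid W),$$
$$\sum_iI(Z_i;V_i\mid X_i)\le H(Z^m\mid X^m)-H(Z^m\mid X^m,W)\le H(W\mid X^m).$$

Both sums are $o(m)$ by Eq. (22). By Pinsker's inequality, $P(Z_i\mid V_i)$ and $P(Z_i\mid X_i)$ are both within $o(1)$ of $P(Z_i\mid X_i,V_i)$, in expected total variation averaged over $i$.

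The cells have finitely many conditional distributions, all distinct. Choosing the one nearest to $P(Z_i\mid V_i)$ therefore recovers $C_i$ with average error probability $o(1)$. Fano's inequality gives $H(C^m\mid W,Z^m)=o(m)$. Adding $I(C^m;Z^m\mid W)\le I(X^m;Z^m\mid W)=o(m)$ proves the claim. ∎

For every finite $Y$ it follows that $H(W\mid Y^m)=mH(C\mid Y)+o(m)$. Assume $Y\perp\!\!\!\perp Z\mid X$, apply Eqs. (23) and (24) to $Y^m$, and divide by $m$. In the limit they say that $X\perp\!\!\!\perp Z\mid Y$ if and only if $H(C\mid Y)=0$. This is Eq. (2) for finite variables.

## 7 OPTIMALITY

The lower bound rests on the two-function hypercontractivity theorem [OD14, Chapter 10]. Let $Q_\rho$ be the distribution of a uniform $n$-bit string together with a copy in which each bit is flipped independently with probability $(1-\rho)/2$. For $s,t\ge0$ with $0\le\rho\le\sqrt{st}\le1$, and all $A,B\subseteq\{0,1\}^n$, that theorem gives

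$$Q_\rho(A\times B)\le(|A|2^{-n})^{1/(1+s)}\,(|B|2^{-n})^{1/(1+t)}. \tag{25}$$

**Property 4** *Let $\rho,s,t$ be as above, with $\rho$ a rational of complexity $O(\log n)$. Let $a,b$ be $n$-bit strings with $K(a,b)\gtrsim-\log Q_\rho(a,b)$. Then every $w$ of complexity $O(n)$ satisfies*

$$I(w:a,b)\gtrsim\frac{I(w:a)}{1+s}+\frac{I(w:b)}{1+t}.$$

Proof:
Let $A$ be the set of $n$-bit strings $a'$ with $K(a'\mid w)\le K(a\mid w)$, and define $B$ likewise. By counting and Eq. (25), $Q_\rho(A\times B)\le2^{-E}$, where

$$E=\frac{n-K(a\mid w)}{1+s}+\frac{n-K(b\mid w)}{1+t}.$$

The restriction of $2^{\lfloor E\rfloor}Q_\rho$ to $A\times B$ has mass at most 1. It is lower semicomputable from $w$ and $O(\log n)$ bits. By coding,

$$K(a,b\mid w)\lesssim-\log Q_\rho(a,b)-E\lesssim K(a,b)-E.$$

The claim follows from symmetry and $K(a),K(b)\lesssim n$. ∎

**Theorem 2** *Let $2\le k\le\lambda\le n$ be integers, with $\lambda$ a square, and put $\varepsilon=2n/(k\lambda)$. There are $n$-bit strings $x,y,z$ with $I(z:y\mid x)\approx0$ and $\Delta(y)\lesssim\varepsilon$ such that every string $w$ satisfies*

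$$I(z:x\mid w)+4K(w\mid x)+\frac{2k}{\lambda}K(w\mid y)\ \gtrsim\ \frac{n}{2\lambda}. \tag{26}$$

Proof:
Put $\theta=1/\sqrt\lambda\le\frac12$ and $\rho=1-1/k$. Let $X$ be a uniform bit. Obtain $Y$ and $Z$ from it by independent flips, with probabilities $(1-\rho)/2$ and $(1-\theta)/2$ respectively. Each of the eight outcomes has probability at least $1/(16n)$. Fix integer counts, with sum $n$, that are within 1 of the expected counts in $n$ trials. Let $(x,y,z)$ have maximal complexity among the triples with these counts.

The logarithm of the number of such triples is $nH(X,Y,Z)\pm O(\log n)$. So $K(x,y,z)\gtrsim nH(X,Y,Z)$. For each subtuple, the negative logarithm of its probability is $n$ times the corresponding entropy, up to $O(\log n)$. The same holds for conditional probabilities. Coding bounds the complexities from above by these values, and symmetry makes all the bounds tight. In particular, Property 4 applies to $(x,y)$ with correlation $\rho$ and to $(x,z)$ with correlation $\theta$.

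Two uniform bits with correlation $\tau$ have mutual information $\varphi(\tau)$, where $\varphi(0)=0$ and $\varphi'(\tau)=\frac12\log\frac{1+\tau}{1-\tau}$. On $[0,\frac12]$ we have $\tau\le\varphi'(\tau)\le2\tau$. Hence $I(z:y\mid x)\approx0$ and

$$I(z:x\mid y)\approx n[\varphi(\theta)-\varphi(\rho\theta)]\le\varepsilon,\qquad I(z:x)\approx n\varphi(\theta)\ge\frac n{2\lambda}. \tag{27}$$

Eq. (26) is trivial if $K(w\mid x)>n$, so assume that $w$ has complexity $O(n)$. Property 4 for $(x,y)$, with $s=t=\rho$, gives

$$\frac1k\,I(w:x)\lesssim\frac1k\,I(w:x,y)\lesssim2I(w:x,y)-I(w:x)-I(w:y)\le K(w\mid x)+K(w\mid y).$$

Property 4 for $(x,z)$, with $s=1/\lambda$ and $t=1$, gives

$$\frac12I(w:z)\lesssim I(w:x,z)-\frac{I(w:x)}{1+1/\lambda}\lesssim K(w\mid x)+\frac1\lambda I(w:x).$$

Since $k\le\lambda$, these combine to

$$I(w:z)\lesssim4K(w\mid x)+\frac{2k}\lambda K(w\mid y).$$

Finally, $I(z:x)\lesssim I(w:z)+I(z:x\mid w)$. With Eq. (27), this proves Eq. (26). ∎

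Two conclusions follow, and both hold even if $w$ is chosen with knowledge of $y$.

- **The square root is necessary.** For $k=\lambda$, one of $K(w\mid x)$, $K(w\mid y)$ and $I(z:x\mid w)$ is at least $\sqrt{\varepsilon n}/20-O(\log n)$. The values $\varepsilon=2n/\lambda^2$ come within a constant factor of every tolerance between $\log n$ and $n$. So, for a suitable constant $c$, the worst-case order $\sqrt{\varepsilon n}$ in Corollaries 1 and 2 is optimal throughout $c\log n\le\varepsilon\le n$.
- **The factor $\lambda$ is necessary.** For any admissible $k$, a string $w$ with $K(w\mid x)+I(z:x\mid w)\le n/(16\lambda)$ has $K(w\mid y)\ge\lambda\varepsilon/16-O(\lambda\log n)$. The trade-off between Eqs. (11) and (14) is therefore optimal up to constant factors.

## 8 CONCLUSIONS

The explanation of information-equivalence by a partition survives without a distribution and without exact independencies. At each resolution, a pair of strings has one label that accounts for all the strings equivalent to the first with respect to the second. For strings of length $n$, a tolerance $\varepsilon$ between $c\log n$ and $n$ costs $\Theta(\sqrt{\varepsilon n})$ bits in the worst case. For long samples of a finite distribution, the label agrees with the $Z$-partition up to sublinear entropy.

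The result is structural. The label is defined by minimizing Kolmogorov complexities, and no algorithm for learning it from data is claimed. The best constant factors remain open.
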